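\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\parts{\mathtt{Parts}}
\newcommand\TT{\mathfrak T}
\newcommand\Alg{\mathfrak A}
\newcommand\NN{\mathbb N}
\newcommand\ZZ{\mathbb Z}
\newcommand\FF{\mathcal F}
\newcommand\res{\mathsf{res}}
\newcommand\inp{\mathsf{arg}}
\newcommand\dep{{=}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\begin{document}
\title{The Laws of Team Transitions\\\large{A Complete Equational Calculus}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galliani interpreted the formulas of Dependence Logic as transitions between teams, and asked whether the resulting algebras can be axiomatized. We axiomatize their equations, completely for the standard team semantics, by finitely many schemata. The algebraic variables range over arbitrary transition systems, and the operations are tensor, intersection, choice and concatenation. The constants are the quantifiers, the literals of a countable relational signature with equality, and one added family: renamings of variables, including shifts. Models have at least two elements.

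Dependence atoms are possible values of the variables, but not constants. One further rule accommodates them on the left of an inequality, while no effective calculus is complete if they also occur on the right. For Transition Logic, a finite list of equations with four auxiliary constants suffices. If iteration is added, the laws of team transitions are no longer recursively enumerable.
\end{abstract}

\section{Introduction}
\subsection{Transition Systems}
In Team Semantics \cite{hodges97,vaananen07}, a formula is evaluated on a set of assignments, called a \emph{team}. The meaning of a formula of Dependence Logic is a \emph{trump}, that is, a nonempty family of teams closed under subsets. Galliani \cite{galliani14} proposed a dynamic reading instead. A formula describes a game against Nature, and its meaning consists of the pairs $(X,Y)$ such that one strategy leads from all positions in $X$ into $Y$. We begin by recalling his framework.

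\begin{defin}[Transition Systems]
A \emph{transition system} on a nonempty set $S$ is a relation $\theta\subseteq\parts(S)\times\parts(S)$ such that
\begin{enumerate}
\item if $(X,Y)\in\theta$, $X'\subseteq X$ and $Y\subseteq Y'$, then $(X',Y')\in\theta$;
\item $(X,\emptyset)\in\theta$ if and only if $X=\emptyset$.
\end{enumerate}
The \emph{tensor} $\theta\otimes\theta'$ consists of the pairs $(X\cup X',Y)$ with $(X,Y)\in\theta$ and $(X',Y)\in\theta'$. \emph{Intersection} $\cap$ and \emph{choice} $\cup$ are the set-theoretic operations, and \emph{concatenation} $\theta;\theta'$ is relational composition.
\end{defin}

We write concatenation as juxtaposition, and let it bind more tightly than the other operations. \emph{Terms} are built with these four operations from constants and algebraic variables. The latter will be called \emph{letters}. An equation is a \emph{law} if it holds however the letters are interpreted as transition systems. The inequality $\tau\le\sigma$ abbreviates the equation $\tau\cap\sigma=\tau$.

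Games of perfect information give rise to a special kind of transition system.

\begin{defin}[Forcing Maps]
A \emph{forcing map} is a monotone function $g:\parts(S)\to\parts(S)$ with $g(\emptyset)=\emptyset$. We identify it with the transition system $\{(X,Y):X\subseteq g(Y)\}$. The constantly empty map is $0$, and the identity map is $1$.
\end{defin}

\begin{lem}\label{lem:linear}
\begin{enumerate}
\item On forcing maps, $\otimes$ is pointwise union, $\cap$ is pointwise intersection, and $(gh)(Y)=g(h(Y))$.
\item The four operations preserve nonempty unions in each argument.
\item Suppose that no letter occurs twice in $\tau$. If $\tau\le\sigma$ holds whenever the letters denote forcing maps, then it is a law.
\end{enumerate}
\end{lem}
\begin{proof}
The first two claims follow from the definitions. For the third, let $(X_0,Y_0)\in\theta$. The function sending the supersets of $Y_0$ to $X_0$, and all other sets to $\emptyset$, is a forcing map. It contains $(X_0,Y_0)$ and is contained in $\theta$. Thus every transition system is a nonempty union of forcing maps. By (2), a pair in the value of $\tau$ remains there when each letter is shrunk to a suitable forcing map. It then belongs to the corresponding value of $\sigma$, and by monotonicity to the original one.
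\end{proof}

The restriction on $\tau$ matters. For example, $x\otimes x\le x$ and $xz\otimes yz\le(x\otimes y)z$ hold for forcing maps, but they are not laws: two occurrences of a letter may be played with different strategies.

\subsection{Algebras of Team Transitions}
Fix a countable relational signature $\Sigma$ with equality, and variables $v_0,v_1,\ldots$ As in \cite{galliani14}, all models have at least two elements. An assignment over $M$ is a sequence $s\in M^{\NN}$, and $w\cdot s$ is the result of prefixing an element or a finite word $w$ to $s$. A \emph{renaming} is a function $\rho:\NN\to\NN$ such that, for some $d\in\ZZ$, we have $\rho(n)=n+d$ for all large $n$. It need not be injective.

\begin{defin}[The Algebra $\TT(M)$]
For a model $M$, the algebra $\TT(M)$ consists of all transition systems on $M^{\NN}$. It has the four operations above and the following forcing maps as constants: $0$, $1$ and
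\begin{align*}
\exists v_i(Y)&=\{s: s[m/v_i]\in Y\mbox{ for some }m\in M\},\\
\forall v_i(Y)&=\{s: s[m/v_i]\in Y\mbox{ for all }m\in M\},\\
\lambda(Y)&=\{s\in Y: M\models_s\lambda\}&&\mbox{for each first-order literal }\lambda,\\
r_\rho(Y)&=\{s: s\circ\rho\in Y\}&&\mbox{for each renaming }\rho.
\end{align*}
\end{defin}

The quantifiers, the literals, $\otimes$, $\cap$ and concatenation have exactly the meaning they have in Dynamic Dependence Logic, and choice is also defined in \cite{galliani14}. The renamings are our addition. A dependence atom $\dep(\vec x,y)$ denotes an element of $\TT(M)$: it allows $(X,Y)$ when $X\subseteq Y$ and $\vec x$ determines $y$ in $X$. Hence every formula of Dynamic Dependence Logic may be substituted for a letter in a law.

The concluding section of \cite{galliani14} asks whether algebras of team transitions can be axiomatized, taking Mann's treatment of trumps \cite{mann09} as a model. Our main result answers this question for their equations. The axiom schemata (T1)--(T8) and (Q1)--(Q8) are listed in Subsections \ref{sub:core} and \ref{sub:fo}. They contain at most four letters each, and their side conditions are purely syntactic. The term $\chi?$ tests the first-order sentence $\chi$.

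\begin{theo}[Completeness]\label{theo:main}
Let $\Gamma$ be a set of first-order sentences over $\Sigma$, possibly empty. An equation is a law of $\TT(M)$ for all $M\models\Gamma$ if and only if it follows in equational logic from \emph{(T1)--(T8)}, \emph{(Q1)--(Q8)} and the equations $\chi?=1$ for $\chi\in\Gamma$.
\end{theo}

In particular, for recursive $\Sigma$ the laws common to all $\TT(M)$ are recursively enumerable. So are those among them which mention no renamings, although their derivations may use renamings.

\subsection{Earlier Work}
For perfect information, van Benthem's algebra of games \cite{vanbenthem03} was proved complete by Goranko \cite{goranko03} and Venema \cite{venema03}. Its axioms include the two inequalities which we have just seen to fail.

For imperfect information there are known obstacles. The valid sentences of Dependence Logic are not recursively enumerable \cite{vaananen07}. Accordingly, existing calculi restrict the conclusions \cite{kontinenv13}, weaken the semantics \cite{galliani13} or restrict the atoms \cite{luck18}. Letting variables range over arbitrary team properties, as in \cite{engstrom23}, can also raise the complexity: by the undecidability of Medvedev's logic \cite{almeida26}, the schematic laws of propositional inquisitive logic have no recursive axiomatization. Even the laws of $\otimes$ and $\cap$ alone include, by Lemma \ref{lem:linear}, all negation-free linear inferences of Boolean logic. Das and Stra{\ss}burger \cite{das16} proved that no polynomial-time system of sound linear rewrite rules is complete for linear inferences unless NP${}={}$coNP. We know of no earlier completeness theorem for the laws of team transitions.

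Several ideas in our proof come from elsewhere. Lemma \ref{lem:linear} is the familiar argument about linear laws of complex algebras \cite{gautam57}. Our tags satisfy the relations of the polycyclic monoid \cite{nivat70}. Duplicating and discarding nondeterministic calls is characteristic of term graph calculi for multialgebras \cite{corradini02}, and a related diagrammatic calculus is complete for monotone relations between Boolean tuples \cite{gu22}. Our countermodels are in the style of the canonical databases of \cite{chandra77}. Shifts of variables were used by Craig \cite{craig74} and Sain \cite{sain00} to algebraize First Order Logic despite Monk's nonfinitizability theorem \cite{monk69}, and our quantifier axioms follow Lawvere's description of quantifiers as adjoints \cite{lawvere69}.

\section{A Calculus of Transitions}
In this section we show that, in the presence of tags, a fixed list of axioms accounts for everything which imperfect information adds to the laws of the constants.

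\subsection{Tags}\label{sub:core}
Let $C$ be a set of constants containing $0$ and $1$. A \emph{flat term} is built from $C$ by $\otimes$, $\cap$ and concatenation, so it contains neither letters nor $\cup$. Fix four flat terms $a_0,a_1,b_0,b_1$, and put
\[
[x,y]=b_0x\otimes b_1y.
\]
Informally, $a_i$ marks the current state with the tag $i$, and $b_i$ checks this tag and removes it.

\begin{defin}[Tagged Spaces]
A \emph{tagged space} is a nonempty set $S$ with an interpretation of $C$ by forcing maps, standard on $0$ and $1$, such that $b_0$ and $b_1$ preserve binary unions and
\[
a_i(b_0(U_0)\cup b_1(U_1))=U_i\qquad(i=0,1;\ U_0,U_1\subseteq S).
\]
\end{defin}

So one team can encode a pair of teams. Our first axioms are the following.
\begin{description}
\item[(T1)] $\cap$ and $\cup$ form a distributive lattice with least element $0$.
\item[(T2)] Concatenation forms a monoid with unit $1$, and $\otimes$ forms a commutative monoid with unit $0$. Both distribute over $\cup$ in each argument, and $0x=x0=0$.
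\item[(T3)] $x\cap(y\otimes z)\le(x\cap y)\otimes(x\cap z)$.
\item[(T4)] $(x\otimes y)z\le xz\otimes yz$.
\item[(T5)] $xz\otimes yw\le(x\otimes y)(z\otimes w)$ and $xz\cap yw\le(x\cap y)(z\otimes w)$.
\item[(T6)] $c\otimes c=c$, for $c\in C$.
\item[(T7)] $(xa_0\otimes ya_1)[z,w]=xz\otimes yw$ and $(xa_0\cap ya_1)[z,w]=xz\cap yw$.
\item[(T8)] $b_i(x\otimes y)=b_ix\otimes b_iy$, for $i=0,1$.
\end{description}
They are laws of every tagged space: (T1) and (T2) follow from the definitions, and the others from Lemma \ref{lem:linear}, applied in both directions in the case of equations. By (T1) and (T2), all operations are provably monotone and $x\le x\otimes y$.

\begin{lem}\label{lem:flat}
In every model of these axioms, the values of the flat terms form a distributive lattice with join $\otimes$ and meet $\cap$. For flat $\gamma$ and arbitrary $x,y$,
\[
(x\otimes y)\gamma=x\gamma\otimes y\gamma\qquad\mbox{and}\qquad(x\cap y)\gamma=x\gamma\cap y\gamma.
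\]
\end{lem}
\begin{proof}
We have $\gamma\otimes\gamma=\gamma$ by induction on $\gamma$, using (T6) for constants, (T2) for tensors, monotonicity for intersections and (T5) for concatenations. Therefore $\otimes$ is the join among flat terms, and (T3) gives distributivity. In the two equations, $\ge$ follows from (T5), and $\le$ from (T4) and monotonicity respectively.
\end{proof}

\begin{lem}
The following are derivable:
\begin{gather}
a_0[x,y]=x,\qquad a_1[x,y]=y,\qquad[a_1,a_0][x,y]=[y,x];\label{eq:proj}\\
[xa_0,ya_1][z,w]=[xz,yw];\label{eq:par}\\
[x,y]z\le[xz,yz],\quad\mbox{with equality for flat }z;\label{eq:copy}\\
[xa_1,y][z,1]=[x,y[z,1]].\label{eq:skip}
\end{gather}
\end{lem}
\begin{proof}
Both (\ref{eq:proj}) and (\ref{eq:par}) are instances of (T7), modulo (T2), and (\ref{eq:copy}) follows from (T4) and Lemma \ref{lem:flat}. For (\ref{eq:skip}), observe that $[z,1]=[a_0,a_1][z,1]$ and that
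\[
[a_1,1][a_0,a_1]=[a_1,[a_0,a_1]]=b_1b_0a_0\otimes(b_0\otimes b_1b_1)a_1.
\]
So (T7) and (T8) give $[a_1,1][z,1]=b_1b_0z\otimes b_0\otimes b_1b_1=[1,[z,1]]$. Multiply this on the left by $[xa_0,ya_1]$ and apply (\ref{eq:par}) to both sides.
\end{proof}

\subsection{Normal Forms}
It is convenient to read a term from right to left, as a nondeterministic computation of a winning team from a goal team. In a tagged space, for flat $\gamma$,
\begin{equation}\label{eq:sem}
(X,W)\in[x,\gamma]\iff X\subseteq b_0(U)\cup b_1(\gamma(W))\mbox{ for some }U\mbox{ with }(U,W)\in x.
\end{equation}
Thus $[x,1]$ runs $x$ once and stores the result beside the old data.

\begin{defin}[Normal Terms]
A \emph{call} is a term $[t\alpha,1]$, where $t$ is a letter and $\alpha$ is flat. A \emph{normal term} has the form $\beta k_m\cdots k_1$, where $\beta$ is flat, $m\ge0$ and $k_1,\ldots,k_m$ are calls.
\end{defin}

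\begin{lem}\label{lem:normal}
A product of flat terms and $m$ calls is provably equal to a normal term with $m$ calls. Every term is provably equal to a finite union of normal terms.
\end{lem}
\begin{proof}
For flat $\gamma$, (\ref{eq:copy}) and (\ref{eq:par}) give
\[
[t\alpha,1]\gamma=[t\alpha\gamma,\gamma]=[a_0,\gamma a_1][t\alpha\gamma,1].
\]
So flat factors can be moved to the left, which proves the first claim.

All operations distribute over $\cup$. It therefore suffices to show that every $\cup$-free term lies in the set $N$ of terms provably equal to products of flat terms and calls. This set contains the constants and the letters, as $t=a_0[t,1]$, and it is closed under concatenation.

Put $x^\circ=[xa_0,a_1]$. Then $(xy)^\circ=x^\circ y^\circ$ by (\ref{eq:par}), and $\gamma^\circ$ is flat when $\gamma$ is. For $\kappa=b_0b_1a_0\otimes b_1a_1$, Lemma \ref{lem:flat}, (T8) and (T7) give
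\[
[t\alpha,1]^\circ=b_0b_0t\alpha a_0\otimes\kappa=(b_0b_0a_0\otimes\kappa a_1)[t\alpha a_0,1].
\]
Hence $N$ is closed under $x\mapsto x^\circ$. If $x,y\in N$, it follows that $N$ contains
\[
[x,y]=x^\circ[a_1,a_0]\,y^\circ[1,1].
\]
It then also contains $x\otimes y=(a_0\otimes a_1)[x,y]$ and $x\cap y=(a_0\cap a_1)[x,y]$.
\end{proof}

Let $P=k_m\cdots k_1$, where $k_e=[t_e\alpha_e,1]$. After $P$ has run, the result and the argument of its $e$-th call are recovered by the flat terms
\[
\res_e=a_0a_1^{m-e},\qquad\inp_e=\alpha_ea_1^{m-e+1}.
\]
The next lemma says that consulting a stored result may be replaced by making the call again.

\begin{lem}[Repeating a Call]\label{lem:repeat}
For $1\le e\le m$, the axioms derive
\[
[\res_e,1]P\le[t_e\,\inp_e,1]P.
\]
\end{lem}
\begin{proof}
Let $Q=k_m\cdots k_e$. By (\ref{eq:proj}) we have $\res_eQ=t_e\alpha_e$, so (\ref{eq:copy}) gives $[\res_e,1]Q\le[t_e\alpha_e,Q]$. Applying (\ref{eq:skip}) $m-e+1$ times gives $[t_e\,\inp_e,1]Q=[t_e\alpha_e,Q]$. Now multiply on the right by $k_{e-1}\cdots k_1$.
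\end{proof}

\subsection{From Perfect to Imperfect Information}
A set $Z$ \emph{refutes} an inequality $\gamma\le\delta$ between flat terms if $\gamma(Z)\not\subseteq\delta(Z)$.

\begin{defin}[Joint Refutation]
A tagged space has \emph{joint refutation} if any finitely many flat inequalities which are false in it are all refuted by a single set.
\end{defin}

\begin{theo}[Transfer]\label{theo:transfer}
Let $S$ be a tagged space with joint refutation. Every law of $S$ follows from \emph{(T1)--(T8)} and the flat inequalities true in $S$.
\end{theo}
\begin{proof}
Provability will refer to these premises, all of which hold in $S$. By Lemma \ref{lem:normal}, it suffices to derive a law $\beta P\le\sigma$, where $\beta P$ is normal and $\sigma$ is a finite union of normal terms. Among the normal terms provably equal to $\beta P$, we may assume that $\beta P$ has the fewest calls. We use the notation introduced before Lemma \ref{lem:repeat}, and write $P_e=k_e\cdots k_1$.

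\medskip\noindent\emph{Step 1: Stored data.} Define flat terms by $\eta_0=1$ and $\eta_e=[a_0,\eta_{e-1}a_1]$, and put $\eta=\eta_m$. In $S$ we have
\[
\eta_e\eta_e=\eta_e\qquad\mbox{and}\qquad a_1^{m-e}\eta=\eta_ea_1^{m-e}.
\]
Moreover, $\eta_eP_e=P_e$ is provable. Indeed, $\eta_eP_e=[t_e\alpha_e,\eta_{e-1}]P_{e-1}$ by (\ref{eq:par}), while $P_e=[t_e\alpha_e,1]P_{e-1}$. By induction we may replace $P_{e-1}$ with $\eta_{e-1}P_{e-1}$, and (\ref{eq:copy}) then turns both terms into
\begin{equation}\label{eq:stored}
[t_e\alpha_e\eta_{e-1},\eta_{e-1}]P_{e-1}.
\end{equation}

Each inequality $\inp_e\eta\le0$ is false in $S$. Otherwise $\alpha_e\eta_{e-1}=0$ would be true, since the map $a_1$ is onto. Then (\ref{eq:stored}) would give $P_e=[0,\eta_{e-1}]P_{e-1}$, and by Lemma \ref{lem:normal} we could dispense with one call.

\medskip\noindent\emph{Step 2: Matching the calls.} A \emph{matching} consists of one of the normal terms $\beta'k'_n\cdots k'_1$ of $\sigma$, say with $k'_j=[t'_j\alpha'_j,1]$, together with numbers
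\[
h(j)\in\{0\}\cup\{e:t_e=t'_j\}\qquad(1\le j\le n).
\]
Put $\res_0=\inp_0=0$, and define flat terms by $\mu_0=a_1^m$ and $\mu_j=[\res_{h(j)},\mu_{j-1}]$. The \emph{conditions} of the matching are the flat inequalities
\begin{equation}\label{eq:cond}
\inp_{h(j)}\eta\le\alpha'_j\mu_{j-1}\eta\quad(1\le j\le n),\qquad\beta\eta\le\beta'\mu_n\eta.
\end{equation}
We claim that all conditions of some matching are true in $S$.

Suppose not. As there are finitely many matchings, one set $Z$ refutes a condition of each of them, and also refutes $\inp_e\eta\le0$ for $e=1,\ldots,m$. For $0\le e\le m$, let
\[
Z_e=(a_1^{m-e}\eta)(Z),\qquad U_e=\res_e(Z_m),\qquad V_e=\inp_e(Z_m).
\]
For $e\ge1$ we then have $Z_e=b_0(U_e)\cup b_1(Z_{e-1})$ and $V_e=\alpha_e(Z_{e-1})\ne\emptyset$. Interpret each letter $t$ as
\[
\{(X,W):X=\emptyset,\mbox{ or }X\subseteq U_e\mbox{ and }V_e\subseteq W\mbox{ for some }e\ge1\mbox{ with }t_e=t\}.
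\]
This is a transition system because these $V_e$ are nonempty. By (\ref{eq:sem}), $(Z_e,Z_{e-1})\in k_e$, and so $(\beta(Z_m),Z_0)\in\beta P$.

Since $\beta P\le\sigma$ is a law, this pair belongs to a normal term $\beta'k'_n\cdots k'_1$ of $\sigma$. By (\ref{eq:sem}), there are sets $Z'_j$ and $U'_j$ such that $Z'_0=Z_0$, $\beta(Z_m)\subseteq\beta'(Z'_n)$ and
\[
Z'_j\subseteq b_0(U'_j)\cup b_1(Z'_{j-1}),\qquad(U'_j,\alpha'_j(Z'_{j-1}))\in t'_j.
\]
Our interpretation of the letters yields a matching $h$ with $U'_j\subseteq U_{h(j)}$ and $V_{h(j)}\subseteq\alpha'_j(Z'_{j-1})$, where $h(j)=0$ if $U'_j$ is empty. By induction on $j$, $Z'_j\subseteq\mu_j(Z_m)$. Since $Z_m=\eta(Z)$, monotonicity shows that $Z$ refutes none of the conditions of this matching. This contradiction proves the claim.

\medskip\noindent\emph{Step 3: The derivation.} Take a matching whose conditions are true. For $1\le j\le n$ and $e=h(j)$ we derive
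\begin{align*}
\mu_jP&=[a_0,\mu_{j-1}a_1][\res_e,1]P&&\mbox{by (\ref{eq:par})}\\
&\le[a_0,\mu_{j-1}a_1][t'_j\,\inp_e,1]P&&\mbox{by Lemma \ref{lem:repeat}, or (T2) if }e=0\\
&=[t'_j\,\inp_e\eta,\ \mu_{j-1}\eta]P&&\mbox{by (\ref{eq:par}), (\ref{eq:copy}) and }P=\eta P\\
&\le[t'_j\alpha'_j\mu_{j-1}\eta,\ \mu_{j-1}\eta]P&&\mbox{by (\ref{eq:cond})}\\
&=k'_j\mu_{j-1}P&&\mbox{by (\ref{eq:copy}) and }\eta P=P.
\end{align*}
Finally, $\mu_0P=1$ by (\ref{eq:proj}). Therefore
\[
\beta P=\beta\eta P\le\beta'\mu_n\eta P=\beta'\mu_nP\le\beta'k'_n\cdots k'_1\le\sigma.\qedhere
\]
\end{proof}

\subsection{A Finite Basis for Transition Logic}
We will twice obtain joint refutation from the following observation. Over an alphabet with at least two symbols, there are infinite sequences $o_1,o_2,\ldots$ such that
\begin{equation}\label{eq:tails}
w\cdot o_k=w'\cdot o_l\quad\mbox{implies}\quad k=l\mbox{ and }w=w'
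\end{equation}
for all finite words $w,w'$. Indeed, it suffices to take binary sequences which are not eventually periodic and of which no two share a tail. At each choice, only countably many sequences are excluded.

Now let $C=\{0,1,a_0,a_1,b_0,b_1\}$. Let $\mathbf B$ be the finite list consisting of (T1)--(T8) and
\[
[a_0,a_1]=1,\qquad a_i(x\otimes y)=a_ix\otimes a_iy,\qquad a_i(x\cap y)=a_ix\cap a_iy.
\]
It holds on $2^{\NN}$ with $a_i(Y)=\{s:i\cdot s\in Y\}$ and $b_i(Y)=\{i\cdot s:s\in Y\}$. It likewise holds on every $S\times2^{\NN}$, with the tags acting on the second coordinate.

\begin{theo}[Finite Basis]\label{theo:finite}
The list $\mathbf B$ axiomatizes the laws of the tagged space $2^{\NN}$. An equation in $\otimes$, $\cap$, $\cup$, concatenation, $0$ and $1$ is a law over all state sets if and only if it follows from $\mathbf B$.
\end{theo}
\begin{proof}
Call a product of $a_0$'s and $a_1$'s a \emph{probe}. For flat $\gamma$ we can derive $\gamma=[a_0\gamma,a_1\gamma]$. Hence, for any $n$, a flat inequality $\gamma\le\delta$ is interderivable with the set of inequalities $p\gamma\le p\delta$, where $p$ ranges over the probes of length $n$.

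By (\ref{eq:proj}), $a_ib_j$ is $1$ if $i=j$ and $0$ otherwise. Suppose that $\gamma$ contains $c\le n$ occurrences of $b_0$ and $b_1$. By induction on $\gamma$, using Lemma \ref{lem:flat} for concatenations, $p\gamma$ is provably a lattice polynomial in $0$ and probes of length at least $n-c$. Fix $n$ large enough for both $\gamma$ and $\delta$.

At the point $o_k$, distinct probes test the membership of distinct points $w\cdot o_k$, so they can be given arbitrary truth values. If $\gamma\le\delta$ is true, each $p\gamma\le p\delta$ is therefore a law of distributive lattices with $0$, and $\gamma\le\delta$ is derivable. If it is false, some $p\gamma\le p\delta$ is not such a law. We can then refute $\gamma\le\delta$ by prescribing $Z$ only on points $w\cdot o_k$, for any chosen $k$. By (\ref{eq:tails}) this gives joint refutation, and the first claim follows from Theorem \ref{theo:transfer}.

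For the second claim, it remains to check that a tag-free law of $S'=S\times2^{\NN}$ is a law of $S$. Regard $S$ as a subset of $S'$, and extend each transition system $\theta$ on $S$ to $\{(X,Y):X\subseteq S,\ (X,Y\cap S)\in\theta\}$. By induction on a tag-free term $\tau$, for $X\subseteq S$ the pair $(X,Y)$ lies in the new value of $\tau$ exactly when $(X,Y\cap S)$ lies in the old one. So counterexamples on $S$ extend to $S'$.
\end{proof}

Transition Logic \cite{galliani14} also has formulas. They are built from $\top$ and atoms $p$, which denote trumps, by classical $\vee$ and $\wedge$ and by diamonds. A team satisfies $\langle\tau\rangle\phi$ if $\tau$ takes it to a team satisfying $\phi$. Its terms may contain tests $\phi?$, which allow $(X,Y)$ when $X$ satisfies $\phi$ and $X\subseteq Y$. We translate all of these into terms, treating atoms as letters and letting $\dagger$ commute with $\otimes$ and $\cap$:
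\begin{gather*}
\top^\dagger=1,\qquad p^\dagger=1\cap p,\qquad(\langle\tau\rangle\phi)^\dagger=\tau^\dagger[\phi^\dagger,1],\\
(\phi\vee\psi)^\dagger=\phi^\dagger\cup\psi^\dagger,\qquad(\phi\wedge\psi)^\dagger=\phi^\dagger\cap\psi^\dagger,\\
t^\dagger=ta_0\cap a_1,\qquad(\phi?)^\dagger=a_0\cap\phi^\dagger a_1,\qquad(\tau;\sigma)^\dagger=\tau^\dagger[\sigma^\dagger,a_1].
\end{gather*}

\begin{coro}
A formula $\phi$ of Transition Logic entails $\psi$ if and only if $\mathbf B$ derives $\phi^\dagger\le\psi^\dagger$.
\end{coro}
\begin{proof}
Interpret the letters in a tagged space, and let $Y\ne\emptyset$. Let $T_Y$ be the transition model on $Y$ in which each $t$ is restricted to subsets of $Y$, and $p$ denotes $\{X\subseteq Y:(X,Y)\in p\}$. A simultaneous induction using (\ref{eq:sem}) shows that, for all $X$ and all $Z\subseteq Y$,
\begin{align*}
(X,Y)\in\phi^\dagger&\iff X\subseteq Y\mbox{ and }T_Y\models_X\phi,\\
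(X,b_0(Z)\cup b_1(Y))\in\tau^\dagger&\iff X\subseteq Y\mbox{ and }T_Y\models_{X\to Z}\tau.
\end{align*}
So an entailment gives a law of $2^{\NN}$, which is derivable. Conversely, every transition model on $S$ is isomorphic to some $T_Y$ in $S\times2^{\NN}$, where $\mathbf B$ is sound.
\end{proof}

\section{Axiomatizing Team Transitions}
\subsection{Axioms for Quantifiers and Literals}\label{sub:fo}
We return to $\TT(M)$. Let $\mathrm{suc}(n)=n+1$ and $\mathrm{pred}(n)=\max(n-1,0)$, and put
\[
D=r_{\mathrm{suc}},\qquad E=r_{\mathrm{pred}}\,\exists v_0,\qquad A=r_{\mathrm{pred}}\,\forall v_0.
\]
As transitions, $D$ drops the first entry of an assignment, while $E$ and $A$ prefix a new one. As forcing maps, $D(Y)=\{m\cdot s:m\in M,\ s\in Y\}$, and $s$ lies in $E(Y)$, respectively $A(Y)$, when $m\cdot s\in Y$ for some, respectively all, $m$. Since $M$ has at least two elements, $M^{\NN}$ is a tagged space with
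\begin{align*}
a_0&=EE(v_0=v_1),&b_0&=(v_0=v_1)DD,\\
a_1&=EE(v_0\ne v_1),&b_1&=(v_0\ne v_1)DD.
\end{align*}
From now on, (T1)--(T8) refer to these tags and to the constants of $\TT(M)$.

For a renaming $\rho$, let $\rho^+(0)=0$ and $\rho^+(n+1)=\rho(n)+1$. Let $\rho_i(i)=0$, and $\rho_i(n)=n+1$ for $n\ne i$. Formulas are in negation normal form, $\lnot\chi$ is the normal form of the negation of $\chi$, and $\chi^\rho$ results from replacing every $v_n$ by $v_{\rho(n)}$. We associate a flat term $\chi?$ with each first-order formula by
\begin{gather*}
\lambda?=\lambda,\qquad(\chi\vee\xi)?=\chi?\otimes\xi?,\qquad(\chi\wedge\xi)?=\chi?\cap\xi?,\\
(\exists v_i\chi)?=E\,(\chi^{\rho_i})?\,D,\qquad(\forall v_i\chi)?=A\,(\chi^{\rho_i})?\,D.
\end{gather*}
Its value is the map $Y\mapsto\{s\in Y:M\models_s\chi\}$. Here are the remaining axioms.
\begin{description}
\item[(Q1)] $r_{\mathrm{id}}=1$, $\ r_\rho r_\pi=r_{\rho\circ\pi}$, $\ r_\rho(x\otimes y)=r_\rho x\otimes r_\rho y$, $\ r_\rho(x\cap y)=r_\rho x\cap r_\rho y$.
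\item[(Q2)] $ED\le1\le DE$ and $DA\le1\le AD$.
\item[(Q3)] $r_\rho E=Er_{\rho^+}$ and $r_\rho A=Ar_{\rho^+}$.
\item[(Q4)] $Ex\cap y\le E(x\cap Dy)$ and $A(x\otimes Dy)\le Ax\otimes y$.
\item[(Q5)] $\exists v_i=Er_{\rho_i}$ and $\forall v_i=Ar_{\rho_i}$.
\item[(Q6)] $\lambda\otimes\lnot\lambda=1$, $\ \lambda\cap\lnot\lambda=0$, $\ \lambda x\cap y\le\lambda y$ and $r_\rho\lambda=\lambda^\rho r_\rho$, for literals $\lambda$.
\item[(Q7)] $(v_i=v_i)=1$; and $(v_i=v_j)r_\rho\le r_\pi$, provided that $\{\rho(n),\pi(n)\}=\{i,j\}$ whenever $\rho(n)\ne\pi(n)$.
\item[(Q8)] $\chi?\,x=x\,\chi?$ and $\chi?\,x\otimes(\lnot\chi)?\,x=x$, for sentences $\chi$.
\end{description}
The axioms (Q1)--(Q7) hold when the letters denote forcing maps, so they are laws by Lemma \ref{lem:linear}. As for (Q8), in each model one of $\chi?$ and $(\lnot\chi)?$ is $1$ and the other is $0$. This proves the soundness half of Theorem \ref{theo:main}.

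\subsection{Flat Terms and First Order Logic}
A flat term manipulates only an initial segment of an assignment. To make this precise, take a new $k$-ary relation symbol $Y_k$ for each $k\ge1$. For a flat term $\gamma$ and all sufficiently large $n$, we define a first-order formula $\Phi^n_\gamma(\vec z)$, where $\vec z=z_0\ldots z_{n-1}$:
\begin{gather*}
\Phi^n_0=\bot,\qquad\Phi^n_1=Y_n(\vec z),\qquad\Phi^n_\lambda=\lambda(\vec z)\wedge Y_n(\vec z),\\
\Phi^n_{\exists v_i}=\exists z_iY_n(\vec z),\qquad\Phi^n_{\forall v_i}=\forall z_iY_n(\vec z),\\
\Phi^n_{r_\rho}=Y_{n-d}(z_{\rho(0)},\ldots,z_{\rho(n-d-1)}),\\
\Phi^n_{\gamma\otimes\delta}=\Phi^n_\gamma\vee\Phi^n_\delta,\qquad\Phi^n_{\gamma\cap\delta}=\Phi^n_\gamma\wedge\Phi^n_\delta.
\end{gather*}
For literals and quantifiers, $n$ must exceed the indices of their variables. For $r_\rho$ we require that $n>d$, that $\rho(k)<n$ for $k<n-d$, and that $\rho(k)=k+d$ for $k\ge n-d$. Finally, $\Phi^n_{\gamma\delta}$ results from substituting $\Phi^k_\delta$ for each $Y_k$ in $\Phi^n_\gamma$. This is defined for large $n$, because the arities $k$ occurring in $\Phi^n_\gamma$ stay within a bounded distance of $n$.

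Let $Y\subseteq M^{\NN}$ and $o\in M^{\NN}$, and interpret $Y_k$ as $\{w\in M^k:w\cdot o\in Y\}$. By induction on $\gamma$, for $w\in M^n$,
\begin{equation}\label{eq:fo}
w\cdot o\in\gamma(Y)\iff(M,Y_1,Y_2,\ldots)\models\Phi^n_\gamma(w).
\end{equation}

\begin{lem}\label{lem:local}
Let $\Phi^n_\gamma$ and $\Phi^n_\delta$ be defined. Then $\gamma\le\delta$ is false in $\TT(M)$ if and only if an expansion of $M$ satisfies $\exists\vec z(\Phi^n_\gamma\wedge\lnot\Phi^n_\delta)$. Moreover, $M^{\NN}$ has joint refutation.
\end{lem}
\begin{proof}
If $s\in\gamma(Y)\setminus\delta(Y)$, write $s=w\cdot o$ with $w\in M^n$ and apply (\ref{eq:fo}).

Conversely, suppose that such expansions $(M,Y^l_1,Y^l_2,\ldots)$ are given for finitely many inequalities, indexed by $l$. With $o_l$ as in (\ref{eq:tails}), let
\[
Z=\bigcup_{l,k}\{w\cdot o_l:w\in Y^l_k\}.
\]
Then $\{w\in M^k:w\cdot o_l\in Z\}=Y^l_k$, so by (\ref{eq:fo}) the set $Z$ refutes every one of the inequalities.
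\end{proof}

We now use Henkin's method to show that the axioms suffice for flat terms.

\begin{lem}\label{lem:henkin}
Let $\Alg$ be an algebra satisfying \emph{(T1)--(T8)} and \emph{(Q1)--(Q7)}, and let the flat inequality $\gamma\le\delta$ fail in $\Alg$. Then it fails in $\TT(M)$ for some model $M$ of all sentences $\chi$ such that $\chi?=1$ in $\Alg$.
\end{lem}
\begin{proof}
\emph{Step 1: New variables.} Let $L$ be the countable distributive lattice of the values of flat terms in $\Alg$. By (Q1), $x\mapsto Dx$ is a lattice endomorphism of $L$ preserving $0$. It is injective because $r_{\mathrm{pred}}D=1$. Let $L_\infty$ be the direct limit of copies $L_0\to L_1\to\cdots$ of $L$ along this map. We think of $L_N$ as using variables indexed from $-N$ upwards.

An \emph{index sequence} is a function $g:\NN\to\ZZ$ which is eventually a translation. For flat $\phi$, let $\phi[g]$ be the element $r_{g+N}\phi$ of $L_N$, where $N$ is so large that $g+N$ has no negative values. By (Q1), this element of $L_\infty$ is independent of $N$, the map $\phi\mapsto\phi[g]$ preserves the lattice operations, and $(r_\rho\phi)[g]=\phi[g\circ\rho]$. Every element of $L_\infty$ has the form $\phi[g]$. By (Q2), for all $z\in\ZZ$,
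\begin{equation}\label{eq:inst}
(A\phi)[g]\le\phi[z\cdot g]\le(E\phi)[g].
\end{equation}

\medskip\noindent\emph{Step 2: A prime filter with witnesses.} Start from $p=\gamma[\mathrm{id}]$ and $q=\delta[\mathrm{id}]$. We run through all pairs $(\psi,g)$, decreasing $p$ and increasing $q$ while keeping $p\not\le q$. Let $x=\psi[g]$. If $p\cap x\not\le q$, replace $p$ by $p\cap x$. Otherwise, distributivity allows us to replace $q$ by $q\otimes x$.

After this replacement, choose $N$ such that $p,q\in L_N$ and $\rho=g+N$ is a renaming, and let $z=-N-1$. In $L_{N+1}$, the elements $p$, $q$ and $\phi[z\cdot g]$ are represented by $Dp$, $Dq$ and $r_{\rho^+}\phi$. In two cases we take a further step.
\begin{enumerate}
\item If $\psi=E\phi$ and we replaced $p$, we go on to replace $p$ by $p\cap\phi[z\cdot g]$. This is permitted, since $r_{\rho^+}\phi\cap Dp\le Dq$ would imply, by (Q2)--(Q4),
\[
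p=Er_{\rho^+}\phi\cap p\le E(r_{\rho^+}\phi\cap Dp)\le EDq\le q.
\]
\item If $\psi=A\phi$ and we replaced $q$, we go on to replace $q$ by $q\otimes\phi[z\cdot g]$. This is permitted, since $Dp\le r_{\rho^+}\phi\otimes Dq$ would imply
\[
p\le ADp\le Ar_{\rho^+}\phi\otimes q=q.
\]
\end{enumerate}
Let $\FF$ consist of the elements lying above $p$ at some stage. Its complement consists of those lying below $q$ at some stage. So $\FF$ is a prime filter containing $\gamma[\mathrm{id}]$ but not $\delta[\mathrm{id}]$. By the construction and (\ref{eq:inst}),
\begin{equation}\label{eq:wit}
\begin{split}
(E\phi)[g]\in\FF&\iff\phi[z\cdot g]\in\FF\mbox{ for some }z\in\ZZ,\\
(A\phi)[g]\in\FF&\iff\phi[z\cdot g]\in\FF\mbox{ for all }z\in\ZZ.
\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: The model.} A literal $\lambda$ with variables indexed by integers acts on $L_N$, for large $N$, as left multiplication by the literal with all indices increased by $N$. By (Q6) this defines an action on $L_\infty$, and for an ordinary literal we have $(\lambda\phi)[g]=\lambda^g\,(\phi[g])$.

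Say that $\lambda$ \emph{holds} if $\lambda x\in\FF$ for some $x$. From $\lambda y\le y$ and $\lambda x\cap y\le\lambda y$ we get
\begin{equation}\label{eq:lit}
\lambda y\in\FF\iff\lambda\mbox{ holds and }y\in\FF.
\end{equation}
By Lemma \ref{lem:flat} and (Q6), $y=\lambda y\otimes(\lnot\lambda)y$ and $\lambda y\cap(\lnot\lambda)y=0$. So exactly one of $\lambda$ and $\lnot\lambda$ holds.

Write $z\approx z'$ if $v_z=v_{z'}$ holds. By (Q7), this relation is reflexive, and whether $\phi[g]\in\FF$ is unaffected by exchanging $z$ and $z'$ at one place of $g$ when $z\approx z'$. If $\lambda$ has its variables among $v_0,\ldots,v_{k-1}$ and $\vec z\in\ZZ^k$, then $(\lambda D^k\gamma)[\vec z\cdot\mathrm{id}]$ lies in $\FF$ exactly when $\lambda(v_{z_0},\ldots,v_{z_{k-1}})$ holds. Such exchanges therefore do not affect which literals hold. It follows that $\approx$ is an equivalence relation, and that the literals which hold define a structure $M$ on $\ZZ/{\approx}$. Since $a_1b_1=1$, we have $(a_1b_1\gamma)[\mathrm{id}]\in\FF$. By (\ref{eq:wit}) and (\ref{eq:lit}), $M$ has at least two elements.

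\medskip\noindent\emph{Step 4: Truth.} Fix an index sequence $f$. For flat $\phi$, let $M_\phi$ be the expansion of $M$ in which $Y_k$ is $\{\vec z/{\approx}:\vec z\in\ZZ^k,\ \phi[\vec z\cdot f]\in\FF\}$. Whenever $\Phi^n_\epsilon$ is defined, we have, for all flat $\phi$ and all $\vec z\in\ZZ^n$,
\begin{equation}\label{eq:truth}
(\epsilon\phi)[\vec z\cdot f]\in\FF\iff M_\phi\models\Phi^n_\epsilon(\vec z/{\approx}).
\end{equation}
This is proved by induction on $\epsilon$. The cases of $0$, $1$ and renamings follow from Step 1, literals from (\ref{eq:lit}), and quantifiers from (Q5) and (\ref{eq:wit}). For $\otimes$ and $\cap$, use Lemma \ref{lem:flat} and the fact that $\FF$ is a prime filter. For $\epsilon_1\epsilon_2$, apply the induction hypothesis to $\epsilon_1$ with $\epsilon_2\phi$ in place of $\phi$, and then to $\epsilon_2$.

Now take $n$ large, $f=(n,n+1,\ldots)$ and $\vec z=(0,\ldots,n-1)$, so that $\vec z\cdot f=\mathrm{id}$. With $\phi=1$, (\ref{eq:truth}) and Lemma \ref{lem:local} show that $\gamma\le\delta$ fails in $\TT(M)$. If $\chi$ is a sentence and $\chi?=1$ in $\Alg$, then $(\chi?\,\gamma)[\mathrm{id}]\in\FF$. The same argument, with $\phi=\gamma$ and $n$ large enough for $\chi?$, shows that $\chi?\le0$ fails in $\TT(M)$. Hence $M\models\chi$.
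\end{proof}

\subsection{Completeness}
\begin{proof}[Proof of Theorem \ref{theo:main}]
Let an equation be a law of $\TT(M)$ for all $M\models\Gamma$. By Birkhoff's completeness and subdirect representation theorems, it suffices to verify it in each nontrivial subdirectly irreducible algebra $\Alg$ satisfying the axioms and the equations $\chi?=1$ for $\chi\in\Gamma$.

For a sentence $\chi$, let $x\sim_\chi y$ mean that $\chi?\,x=\chi?\,y$. Since $\chi?$ commutes with every element, Lemma \ref{lem:flat} and (T2) show that $\sim_\chi$ is a congruence. By the second half of (Q8), the intersection of $\sim_\chi$ and $\sim_{\lnot\chi}$ is the identity relation, so one of the two is itself the identity. The equation $\chi?\,\chi?=\chi?$ holds in every $\TT(M)$, and hence in $\Alg$ by Lemma \ref{lem:henkin}. Thus $\chi?\sim_\chi1$, and similarly for $\lnot\chi$. We conclude that $\chi?=1$ or $(\lnot\chi)?=1$.

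The theory $\Delta=\{\chi:\chi?=1\mbox{ in }\Alg\}$ therefore contains $\Gamma$ and decides every sentence. It has a model with at least two elements, by Lemma \ref{lem:henkin} applied to $1\le0$.

Consider the countably many flat inequalities which fail in $\Alg$. By Lemmas \ref{lem:henkin} and \ref{lem:local}, the sentence $\exists\vec z(\Phi^n_\gamma\wedge\lnot\Phi^n_\delta)$ associated with each of them is consistent with $\Delta$. Rename the symbols $Y_k$ so that different sentences share only the symbols of $\Sigma$. Robinson's joint consistency theorem \cite{chang90} states that two consistent extensions of a complete theory, whose languages meet only in that of the theory, have a consistent union. By this theorem and compactness, a single $M\models\Delta$ has an expansion satisfying all these sentences.

By Lemma \ref{lem:local}, every flat inequality true in $\TT(M)$ is then true in $\Alg$, and $M^{\NN}$ has joint refutation. Our equation is a law of $\TT(M)$. By Theorem \ref{theo:transfer}, it follows from premises which hold in $\Alg$.
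\end{proof}

\subsection{Trumps and Dependence Atoms}
The theorem also applies to Dependence Logic in its static form. A \emph{schematic formula} is built from literals and letters by $\wedge$, the splitting disjunction $\vee$, the classical disjunction $\sqcup$ and the quantifiers. Its letters range over all trumps on $M^{\NN}$.

Given schematic formulas $\phi$ and $\psi$, let $\exists\vec v$ be the concatenation of the terms $\exists v_i$ for all variables quantified in them. Define $\phi'$ and $\psi'$ by keeping the letters, replacing each literal $\lambda$ with $\lambda\,\exists\vec v$, replacing $\wedge,\vee,\sqcup$ with $\cap,\otimes,\cup$, and reading quantification as concatenation.

\begin{coro}\label{coro:trumps}
The schematic formula $\phi$ entails $\psi$, in all models and for all trumps assigned to the letters, if and only if $1\cap\phi'\le\psi'$ is derivable.
\end{coro}
\begin{proof}
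Interpret the letters in $\TT(M)$ and fix a team $Y$. Assign to each letter $p$ the trump $\{X:(X,Y)\in p\}$. The set $\exists\vec v(Y)$ contains $Y$ and is closed under changing the quantified variables. By induction, a subteam $X$ of it satisfies $\phi$ exactly when $(X,Y)\in\phi'$, and similarly for $\psi$. So the entailment implies that the inequality is a law. The converse holds because every assignment of trumps arises in this way with $Y=M^{\NN}$. Now apply Theorem \ref{theo:main}.
\end{proof}

Next, let $\Sigma$ be recursive and have infinitely many relation symbols of each arity, and admit dependence atoms into terms. For an atom $\dep(\vec x,y)$ and a new variable $z$, let $\chi_G$ be $G\vec xy\wedge\forall z(\lnot G\vec xz\vee z=y)$. Consider the following rule, in which a single occurrence is replaced and $G$ does not occur in the conclusion:
\[
\mbox{from}\quad\tau(\chi_G?)\le\sigma\quad\mbox{infer}\quad\tau(\dep(\vec x,y))\le\sigma.
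\]
It yields a counterpart of Kontinen and V\"a\"an\"anen's completeness theorem for first-order consequences \cite{kontinenv13}, in which both sides may also contain letters for arbitrary transitions.

\begin{coro}
With this rule, the calculus is sound, and it derives every inequality valid in all $\TT(M)$ which has no dependence atom on its right-hand side. Without this restriction, the valid inequalities are not recursively enumerable.
\end{coro}
\begin{proof}
The value of $\dep(\vec x,y)$ is the union of the values of $\chi_G?$ over all interpretations of $G$. By Lemma \ref{lem:linear}(2), the premise of the rule is valid exactly when its conclusion is. So we may remove the atoms on the left one at a time, and then apply Theorem \ref{theo:main}.

For the last claim, translate dependence atoms like literals. The proof of Corollary \ref{coro:trumps} shows that a sentence $\phi$ of Dependence Logic is true in all models with at least two elements exactly when $1\le\phi'$ is valid. Truth in all one-element models is decidable, whereas the valid sentences are not recursively enumerable \cite{vaananen07}.
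\end{proof}

\subsection{Iteration}
Besides choice, \cite{galliani14} mentions iteration as a possible further connective. We take it in the form $\theta^*=\bigcup_n\theta^n$, with $\theta^0=1$. Unlike choice, it cannot be added to our theorem.

\begin{theo}
With iteration, the laws common to all $\TT(M)$ are not recursively enumerable, even if quantifiers and renamings are excluded.
\end{theo}
\begin{proof}
A word over $p_0,p_1,q_0,q_1$ \emph{spells} the pair $(u,u')$ of binary words formed by the subscripts of its $p$'s and of its $q$'s. By the undecidability of universality for two-tape automata \cite{fischer68}, it is undecidable whether every pair is spelled by some word of a given regular expression $R$. The failure of this property is recursively enumerable, so the property itself is not.

Let $e$ be $(v_0=v_1)$ and $\bar e$ be $(v_0\ne v_1)$. Obtain a term $\hat R$ from $R$ by replacing $p_i$ with $p_i\otimes\bar e$ and $q_i$ with $e\otimes q_i$. We show that $R$ has the property exactly when
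\[
(e(p_0\cup p_1))^*e\,y\ \otimes\ (\bar e(q_0\cup q_1))^*\bar e\,z\ \le\ \hat R\,(y\otimes z)
\]
is a law of all $\TT(M)$.

Suppose that every pair is spelled, and let $(X,Y)$ lie in the left-hand side. Then there are a word $u$ and teams $X_0,\ldots,X_{|u|}$ satisfying $e$, with $(X_{k-1},X_k)\in p_{u_k}$ and $(X_{|u|},Y)\in y$. There are similar $u'$ and $X'_l$ for $\bar e$, the $q_i$ and $z$, with $X=X_0\cup X'_0$. Following a word of $R$ which spells $(u,u')$ through the teams $X_k\cup X'_l$, we see that $(X,Y)$ lies in the right-hand side.

Suppose instead that $(u,u')$ is not spelled. In any model, choose distinct assignments $s_0,\ldots,s_{|u|}$ satisfying $e$ and $s'_0,\ldots,s'_{|u'|}$ satisfying $\bar e$. Let $p_i$ be the least transition system containing $(\{s_{k-1}\},\{s_k\})$ whenever $u_k=i$, and let $y$ be the least one containing $(\{s_{|u|}\},M^{\NN})$. Define $q_i$ and $z$ in the same way from $u'$ and the $s'_l$. Then $(\{s_0,s'_0\},M^{\NN})$ lies in the left-hand side.

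If a team containing $s_k$ and $s'_l$ makes a step $p_i\otimes\bar e$, then $k<|u|$, $u_{k+1}=i$, and the next team contains $s_{k+1}$ and $s'_l$. The steps $e\otimes q_i$ behave symmetrically, and the last step $y\otimes z$ requires $k=|u|$ and $l=|u'|$. So membership in the right-hand side would provide a word of $R$ spelling $(u,u')$.
\end{proof}

\section{Further Work}
We have seen that the laws of team transitions reduce, by a fixed list of equations, to first-order facts about their constants. The dynamic language is what makes this reduction work: a term can store the outcome of a game and use it several times without choosing a second strategy.

Our proof relies on an infinite supply of variables, which provides both the tags and joint refutation. It says nothing about teams with a fixed finite domain. It would also be interesting to treat letters which are required to read and write only specified variables, since these obey further laws.

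Finally, Theorem \ref{theo:transfer} does not depend on the particular constants of $\TT(M)$. It may therefore be useful for generalized quantifiers, or for those database operations which are forcing maps. For such extensions, what remains is to verify joint refutation and to axiomatize the flat inequalities.

\end{document}
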